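# An elementary proof of the dimension-free risk bound for homothetic log-concave density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Samworth showed that a log-concave density on $\mathbb R^p$ whose super-level sets are multiples of a known convex body is estimated by maximum likelihood with risk $O(n^{-4/5})$, uniformly in $p$. We give a short, self-contained proof. It uses no entropy bound, no chaining and no control of the mean or variance of the estimator. Instead, a three-point inequality for concave functions bounds the log-likelihood ratio by a sum of local discrepancies of the empirical distribution, whose moments are controlled by those of a binomial variable. The same argument yields the adaptive bound of Xu and Samworth, with smaller logarithmic factors.

## 1 Introduction

Log-concavity allows a density to be estimated by maximum likelihood without tuning parameters, but on its own it does not prevent the rate of convergence from deteriorating with the dimension. Xu and Samworth (2019) showed that adding a symmetry constraint does. Suppose that $X_1,\dots,X_n$ are drawn independently from a log-concave density $f_0$ on $\mathbb R^p$ whose super-level sets are multiples of a known convex body $K$. Let $\hat f_n$ be the maximum likelihood estimator (MLE) over such densities, and put
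$$
d_X^2(\hat f_n,f_0):=\frac1n\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f_0(X_i)} .
$$
Their main result (Theorem 7 of their paper) is that $\mathbb E\,d_X^2(\hat f_n,f_0)\le Cn^{-4/5}$ for $n\ge8$, where $C$ does not depend on $p$, $K$ or $f_0$. As they show, this loss dominates the Kullback–Leibler and squared Hellinger losses.

Their proof passes to the density of the radius, and shows that the fitted radial density has roughly the right mean and variance. This is delicate, because their estimator does not preserve the sample mean. They then invoke a variant of the bracketing entropy bound of Kim and Samworth (2016), and convert it into a rate by van de Geer (2000, Corollary 7.5).

The shortest route through the existing literature that we know is to enlarge the radial model to all univariate log-concave densities, which can only increase the likelihood ratio. One may then quote Kim and Samworth (2016, Theorem 5), in the form noted by Kim, Guntuboyina and Samworth (2018). But this only relocates the work. That theorem itself rests on the entropy of convex functions, its transfer to densities with unbounded support, moment control for the MLE, and chaining with peeling.

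In this paper we prove the bound directly, for all $n\ge2$, and obtain the univariate theorem along the way. The idea is that on a short interval, $\log(\hat f_n/f_0)$ is a concave function of the radius, up to an error determined by $f_0$ alone. Its size and variation there are therefore controlled by its average absolute value on a slightly longer interval. The resulting fluctuation is absorbed, interval by interval, by the constraint that $\hat f_n$ integrates to one. The most advanced tool used is Doob's maximal inequality.

Section 2 sets up the problem, and Section 3 states the worst-case bound together with an adaptive bound that comes as a by-product. The proofs are in Section 4 and rely on five short lemmas, proved in Section 5. We do not treat the case of unknown $K$.

Several ingredients have precedents. The radial reduction is that of Xu and Samworth (2019). Partitions that refine geometrically towards the boundary appear in their entropy calculations, and in those of Guntuboyina and Sen (2015) and Kim et al. (2018). Schuhmacher and Dümbgen (2010), Carpenter et al. (2018) and Kur, Dagan and Rakhlin (2019) control the likelihood through the discrepancy of level sets; we use this device locally. Lemma 6 is a version of the principle that a concave function which is far from a smooth one at a point is far from it on an interval (Dümbgen, Freitag and Jongbloed, 2004; Dümbgen and Rufibach, 2009). Retaining a negative term in order to avoid peeling is in the spirit of Liang, Rakhlin and Sridharan (2015).

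Earlier entropy-free analyses of the log-concave MLE concern nearly log-affine densities (Kim et al., 2018, Section 2) or give slower rates that allow misspecification (Barber and Samworth, 2021). The recent analysis of Ki, Kim and Guntuboyina (2026) covers a larger class and also truncates log-densities, but it uses bracketing entropy and loses a logarithmic factor.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C>0$, and $[n]:=\{1,\dots,n\}$. Lebesgue measure on $\mathbb R^p$ is $\lambda_p$, and $|I|$ is the length of an interval $I$. For a measure $Q$, we put $Qg:=\int g\,dQ$, and $d_{\mathrm H}^2(g,h):=\int(g^{1/2}-h^{1/2})^2$. Monotonicity is meant in the weak sense, and a prime on a concave function denotes its right derivative.

## 2 Radial densities and dyadic blocks

### 2.1 Radial densities

Let $K\subseteq\mathbb R^p$ be compact and convex with $0$ in its interior, and let $\|x\|_K:=\inf\{t\ge0:x\in tK\}$. The class $\mathcal F_p^K$ consists of the densities $x\mapsto e^{\phi(\|x\|_K)}$ whose *generator* $\phi:[0,\infty)\to[-\infty,\infty)$ is upper semi-continuous, decreasing and concave. A known centre other than $0$ is removed by translation.

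Throughout, $X_1,\dots,X_n$ are independent with density $f_0\in\mathcal F_p^K$, and $\hat f_n$ is the MLE over $\mathcal F_p^K$. Their generators are $\phi_0$ and $\hat\phi_n$. All that we use about $\hat f_n$ is that it lies in $\mathcal F_p^K$ and that its likelihood is at least that of $f_0$.

Since $\lambda_p(rK)=r^p\lambda_p(K)$, the map $\|\cdot\|_K$ sends $\lambda_p$ to the measure $p\lambda_p(K)r^{p-1}\,dr$. Hence the *radial densities*
$$
h_0(r):=p\lambda_p(K)r^{p-1}e^{\phi_0(r)},\qquad \hat h_n(r):=p\lambda_p(K)r^{p-1}e^{\hat\phi_n(r)}
$$
are log-concave densities on $[0,\infty)$, and $Z_i:=\|X_i\|_K$ has density $h_0$. Let $Q$ and $H$ be the distribution and distribution function of $Z_1$, and let $\mathbb Q_n$ be the empirical distribution of $Z_1,\dots,Z_n$. On the open interval $S:=\{0<H<1\}$, define
$$
u:=\log(\hat h_n/h_0)=\hat\phi_n-\phi_0,
$$
which may take the value $-\infty$. Almost surely, $d_X^2(\hat f_n,f_0)=\mathbb Q_nu\ge0$.

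### 2.2 Dyadic blocks

The *mass* of a set is its $Q$-measure. The *curvature* and *discrepancy* of an interval $I=[a,b]\subseteq S$ are
$$
\kappa(I):=(b-a)\{\phi_0'(a)-\phi_0'(b)\},\qquad 
\epsilon_I:=\sup_{J\subseteq I}\frac{|\mathbb Q_n(J)-Q(J)|}{Q(I)},
$$
where $J$ ranges over intervals.

Let $T\subseteq S$ be an open interval, with $H(T)=(s,t)$. Its *dyadic blocks* are the preimages under $H$ of
$$
[s+\tau,s+2\tau]\quad\text{and}\quad[t-2\tau,t-\tau],
$$
where $\tau$ ranges over those numbers $2^{-j}(t-s)$, $j=2,3,\dots$, that are at least $1/n$. The blocks have disjoint interiors, there are at most $2\log_2n$ of them, and they cover $T$ except for mass at most $4/n$.

For a block $A$ of mass $\tau$, let $A^*\subseteq T$ be obtained by extending $A$ by mass $\tau/2$ at both ends. No point lies in more than six of the $A^*$, three from each end of $T$. Since $A^*$ has mass $2\tau$ and leaves mass at least $\tau/2$ on each side, Lemma 4(ii) with $\beta=4$ gives
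$$
\max_{A^*}h_0\le5\min_{A^*}h_0,\qquad\kappa(A^*)\le40. \tag{1}
$$

## 3 Risk bounds when $K$ is known

### 3.1 Worst-case bound

**Theorem 1.** *There is a universal constant $C>0$ such that, for every $p$, $K$, $f_0\in\mathcal F_p^K$ and $n\ge2$,*
$$
\mathbb E\,d_X^2(\hat f_n,f_0)\le Cn^{-4/5}.
$$

The theorem follows by summing a geometric series in the case $k=1$ of the next result.

**Proposition 2.** *Let $n\ge3$. Cut $S$ at $k-1$ fixed points into $k$ open intervals, and let $\mathcal A$ be the set of all their dyadic blocks. Then*
$$
n\,\mathbb E\,d_X^2(\hat f_n,f_0)\lesssim k\log n+\sum_{A\in\mathcal A}\bigl\{nQ(A)\kappa(A^*)^2\bigr\}^{1/5}.
$$

### 3.2 Adaptive bound

The result of this subsection is not needed for Theorem 1. Let $\mathcal H^{(k)}$ be the set of radial densities whose generator consists of at most $k$ affine pieces on the interval where it is finite. Put
$$
\eta_k:=\inf_{h\in\mathcal H^{(k)}}d_{\mathrm H}(h_0,h),\qquad\gamma_k:=\frac kn\log\frac{en}k .
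$$

**Theorem 3.** *There is a universal constant $C>0$ such that, in the setting of Theorem 1,*
$$
\mathbb E\,d_X^2(\hat f_n,f_0)\le C\min_{k\in[n]}\bigl(\gamma_k^{4/5}\eta_k^{2/5}+\gamma_k\bigr).
$$

**Remark.** Theorem 8 of Xu and Samworth (2019) has
$$
\frac{k^{4/5}\nu_k^{2/5}}{n^{4/5}}\log\frac{en}{k\nu_k}+\frac kn\log^{5/4}\frac{en}k
$$
inside the minimum, where $\nu_k\in[\eta_k,2^{1/2}]$ is a Kullback–Leibler analogue of $\eta_k$. Since $\log\{en/(k\nu_k)\}\ge\frac12\log(en/k)$, Theorem 3 implies their bound and lowers the exponent $5/4$ to $1$. For convex regression, the corresponding improvement is due to Bellec (2018).

**Remark.** The proofs use the factor $p\lambda_p(K)r^{p-1}$ only through its log-concavity, and never use the monotonicity of the generators. Taking $\phi_0=\log h_0$ and $\hat\phi_n=\log\hat h_n$, we see that both theorems also hold for the ordinary log-concave MLE on $\mathbb R$.

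## 4 Proofs from Section 3

**Proof of Theorem 1.** For $n=2$, Lemma 5 gives $\mathbb E\,d_X^2(\hat f_n,f_0)\le\mathbb EB/4\lesssim1$. For $n\ge3$, Proposition 2 with $k=1$ and (1) give
$$
n\,\mathbb E\,d_X^2(\hat f_n,f_0)\lesssim\log n+\sum_{j\ge2}(n2^{-j})^{1/5}\lesssim n^{1/5}.\qquad\square
$$

**Proof of Proposition 2.** *Step 1: truncation.* Lemma 5 provides a random variable $B\ge\log n$ with $\|B\|_{L^4}\lesssim\log n$ and $\max_iu(Z_i)\le B$. Let
$$
w:=(u\wedge B)\vee(-B),\qquad\Lambda(t):=e^t-1-t\ge0 .
$$
Then $\mathbb Q_nu\le\mathbb Q_nw$ and $Qe^w\le Qe^u+e^{-B}\le1+1/n$. Since $Qw=Qe^w-1-Q\Lambda(w)$, it follows that
$$
d_X^2(\hat f_n,f_0)\le(\mathbb Q_n-Q)w-Q\Lambda(w)+\frac1n. \tag{2}
$$
We shall exploit the negative term through the inequality
$$
z|t|-\Lambda(t)\le z^2+Bz^3\qquad(z\ge0,\ |t|\le B). \tag{3}
$$
This is clear for $z\ge1$. For $z<1$, take $a=\pm z$ in $\sup_t\{at-\Lambda(t)\}=(1+a)\log(1+a)-a\le a^2$.

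*Step 2: a pathwise bound.* For each block $A$, write
$$
N:=nQ(A)\ge1,\qquad\kappa:=\kappa(A^*)\le40,\qquad m:=2+\lfloor(N\kappa^2)^{1/5}\rfloor\le7N^{1/5}.
$$
Divide $A$ into $m$ closed intervals of equal mass $q:=Q(A)/m$, called *cells*. For a cell $I$, let $I^+\subseteq A^*$ be obtained by extending $I$ by mass $q$ at both ends. By (1) and Lemma 7, there is a universal constant $C_0$ such that
$$
\int_Iw\,d(\mathbb Q_n-Q)\le C_0\epsilon_I\Bigl\{\int_{I^+}|w|\,dQ+q\,\kappa(I^+)\Bigr\}.
$$
Apply (3) with $z=18C_0\epsilon_I$ and $t=w$, and integrate over $I^+$, which has mass $3q$. This gives
$$
\int_Iw\,d(\mathbb Q_n-Q)-\frac1{18}\int_{I^+}\Lambda(w)\,dQ\lesssim q\bigl\{\epsilon_I^2+B\epsilon_I^3+\epsilon_I\kappa(I^+)\bigr\}.
$$
Apart from endpoints, each point lies in at most three of the $I^+$ from any one block, and hence in at most $18$ altogether. Let $R$ be the part of $S$ not covered by the blocks. Summing over all cells, and using (2) together with $|w|\le B$ on $R$, we find that almost surely
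$$
d_X^2(\hat f_n,f_0)\lesssim\sum_IQ(I)\bigl\{\epsilon_I^2+B\epsilon_I^3+\epsilon_I\kappa(I^+)\bigr\}+B\{\mathbb Q_n(R)+Q(R)\}+\frac1n. \tag{4}
$$
The estimator no longer appears on the right-hand side.

*Step 3: expectations.* We have $Q(R)\le4k/n$, and so $\|\mathbb Q_n(R)\|_{L^2}\le Q(R)+\{Q(R)/n\}^{1/2}\le6k/n$. By Cauchy–Schwarz, the last two terms of (4) have expectation $\lesssim k(\log n)/n$.

Now fix a block $A$. By (1), each of its cells satisfies $|I^+|\lesssim|A^*|/m$. The decrements of $\phi_0'$ across these intervals $I^+$ add up to at most three times its decrement across $A^*$. Therefore
$$
\sum_{I\subseteq A}\kappa(I^+)\lesssim\frac\kappa m .
$$
Also $nq=N/m\ge1/7$, so Lemma 8 gives $\|\epsilon_I\|_{L^4}\lesssim(m/N)^{1/2}$. By Hölder's inequality and the choice of $m$,
$$
\begin{aligned}
n\,\mathbb E\sum_{I\subseteq A}q\bigl\{\epsilon_I^2+B\epsilon_I^3+\epsilon_I\kappa(I^+)\bigr\}
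&\lesssim m+\frac{m^{3/2}}{N^{1/2}}\log n+\frac{N^{1/2}\kappa}{m^{3/2}}\\
&\lesssim1+N^{-1/5}\log n+(N\kappa^2)^{1/5}.
\end{aligned}
$$
There are at most $2k\log_2n$ blocks. Their values of $N$ are at least $1$ and form at most $2k$ geometric progressions of ratio $2$, so $\sum_AN^{-1/5}\lesssim k$. Summing over $A$ completes the proof. $\square$

**Proof of Theorem 3.** If $n=2$ or $k>n^{1/5}$, then $n^{-4/5}\lesssim\gamma_k$ and Theorem 1 suffices. We may therefore assume that $n\ge3$ and $k\le n^{1/5}$, so that $k\log n\lesssim n\gamma_k$.

Fix $h_*\in\mathcal H^{(k)}$, with generator $\phi_*$. Cut $S$ into at most $k+1$ open intervals, on each of which $\phi_*$ is affine or identically $-\infty$. Let $A$ be a block, of mass $\tau$, of one such interval $T$. Extend $A$ at both ends by mass $2\tau/3$ to obtain $A_1$, and by mass $3\tau/4$ to obtain $A_2$, so that $A^*\subseteq A_1\subseteq A_2\subseteq T$. We claim that
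$$
\tau\,\kappa(A^*)^2\lesssim\int_{A_2}\bigl(h_0^{1/2}-h_*^{1/2}\bigr)^2. \tag{5}
$$

If $h_*=0$ on $T$, this follows from (1). Otherwise $c:=\phi_0-\phi_*$ is finite and concave on $T$. By Lemma 4(ii) with $\beta=10$, the density $h_0$ varies by a factor of at most $11$ on $A_2$. Hence every component of $A_1\setminus A^*$ and of $A_2\setminus A_1$ has length comparable to $|A_2|$.

On $A^*$, the derivative $c'$ lies between the slopes of the chords of $c$ over the two components of $A_1\setminus A^*$. Since $c'-\phi_0'$ is constant, we obtain $\kappa(A^*)\lesssim\sup_{A_1}|c|$. Combining this with (1) and Lemma 6,
$$
\kappa(A^*)\lesssim\sup_{A_1}(|c|\wedge1)\lesssim\frac1\tau\int_{A_2}(|c|\wedge1)\,dQ\lesssim\frac1\tau\int_{A_2}|1-e^{-c/2}|\,dQ .
$$
As $e^{-c}=h_*/h_0$, the Cauchy–Schwarz inequality yields (5).

No point lies in more than eight of the intervals $A_2$, so $\sum_AQ(A)\kappa(A^*)^2\lesssim d_{\mathrm H}^2(h_0,h_*)$. Proposition 2 and Hölder's inequality now give
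$$
n\,\mathbb E\,d_X^2(\hat f_n,f_0)\lesssim k\log n+(k\log n)^{4/5}\bigl\{n\,d_{\mathrm H}^2(h_0,h_*)\bigr\}^{1/5}.
$$
Divide by $n$ and take the infimum over $h_*$. $\square$

## 5 Auxiliary lemmas

### 5.1 Log-concave densities

The first lemma expresses the classical monotonicity of hazard rates (e.g. Bagnoli and Bergstrom, 2005).

**Lemma 4.** *(i) With $M:=\sup_Sh_0$, we have $h_0\ge M\{H\wedge(1-H)\}$ on $S$.*

*(ii) If $J=[a,b]\subseteq S$ and $0<Q(J)\le\beta\{H(a)\wedge(1-H(b))\}$, then $\max_Jh_0\le(1+\beta)\min_Jh_0$ and $\kappa(J)\le2\beta(1+\beta)$.*

**Proof.** Let $\psi:=\log h_0$. For $x\in S$, concavity gives $h_0(y)\le h_0(x)e^{\psi'(x)(y-x)}$ for all $y$. Integrating over $y<x$ when $\psi'(x)>0$, and over $y>x$ when $\psi'(x)<0$, we obtain
$$
-\frac{h_0}{1-H}\le\psi'\le\frac{h_0}H\quad\text{on }S. \tag{6}
$$
Thus $h_0/H$ is decreasing and $h_0/(1-H)$ is increasing, so
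$$
\frac{h_0(x)}{h_0(y)}\ge\frac{H(x)}{H(y)}\wedge\frac{1-H(x)}{1-H(y)}\qquad(x,y\in S).
$$
This proves (i) and the first part of (ii). By (6), on $J$ we then have $|J|\,|\psi'|\le\beta|J|h_0/Q(J)\le\beta(1+\beta)$. Finally, $\psi-\phi_0$ is concave, so $\kappa(J)\le|J|\{\psi'(a)-\psi'(b)\}\le2\beta(1+\beta)$. $\square$

**Lemma 5.** *Let $n\ge2$, let $\delta$ be the smallest gap between the points $0,H(Z_1),\dots,H(Z_n),1$, and put $B:=8\log(1/\delta)$. Then $B\ge\log n$ and $\|B\|_{L^4}\lesssim\log n$. Almost surely, $u(Z_i)+u(Z_j)\le B/2$ for all $i\ne j$, and if $n\ge3$, then $\max_iu(Z_i)\le B$.*

**Proof.** Clearly $\delta\le1/n$. The $H(Z_i)$ are independent and uniform, so a union bound gives $\mathbb P(\delta\le s)\le n(n+1)s$. Hence $B/8$ exceeds $\log\{n(n+1)\}+t$ with probability at most $e^{-t}$, which gives the moment bound.

If $h$ is a log-concave density and $z$ lies between $x$ and $y$, then
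$$
\tfrac12\{h(z)+h(x+y-z)\}\ge\{h(z)h(x+y-z)\}^{1/2}\ge\{h(x)h(y)\}^{1/2}.
$$
Integrating over $z$ shows that $h(x)h(y)\le|x-y|^{-2}$. Now $|Z_i-Z_j|\ge\delta/M$ because $H$ is $M$-Lipschitz, and $h_0(Z_i)\ge M\delta$ by Lemma 4(i). Taking $h=\hat h_n$, we get $u(Z_i)+u(Z_j)\le4\log(1/\delta)=B/2$.

If $u(Z_i)>B$ for some $i$, then $u(Z_j)<-u(Z_i)/2$ for every $j\ne i$. For $n\ge3$, this contradicts $\mathbb Q_nu\ge0$. $\square$

### 5.2 Local inequalities

**Lemma 6.** *Let $c:[a,b]\to[-\infty,\infty)$ be concave, and let $\ell,t>0$. Then, for $x\in[a+\ell,b-\ell]$,*
$$
|c(x)|\wedge t\le\frac9\ell\int_a^b(|c|\wedge t).
$$

**Proof.** Let $0<y<\ell/2$. If $c$ is finite at $x-y$, $x+y$ and $x+2y$, then concavity gives
$$
\tfrac12\{c(x-y)+c(x+y)\}\le c(x)\le2c(x+y)-c(x+2y).
$$
Hence $v:=|c|\wedge t$ satisfies
$$
v(x)\le3\{v(x-y)+v(x+y)+v(x+2y)\}.
$$
This also holds if one of the three values of $c$ is $-\infty$, since the right-hand side is then at least $3t$. Now integrate over $y\in(0,\ell/2)$. $\square$

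**Lemma 7.** *Let $I$ be a compact interval of mass $q>0$, and let $I^+\subseteq S$ be its extension by mass $q$ at both ends. Suppose that $\max_{I^+}h_0\le5\min_{I^+}h_0$. Then, for every $B>0$, the function $w:=(u\wedge B)\vee(-B)$ satisfies*
$$
\Bigl|\int_Iw\,d(\mathbb Q_n-Q)\Bigr|\lesssim\epsilon_I\Bigl\{\int_{I^+}|w|\,dQ+q\,\kappa(I^+)\Bigr\}.
$$

**Proof.** Write $\kappa:=\kappa(I^+)$ and $a:=\min I^+$, and let
$$
g(x):=\phi_0(a)+\phi_0'(a)(x-a)-\phi_0(x).
$$
On $I^+$, the function $g$ is increasing with values in $[0,\kappa]$. The function $c:=u-g$ differs from $\hat\phi_n$ by an affine function, so it is concave and upper semi-continuous.

We first bound $W:=\sup_I|w|$. With $\mu:=\min_{I^+}h_0$, both components of $I^+\setminus I$ have length at least $q/(5\mu)$. Since $|w|=|u|\wedge B$ is within $\kappa$ of $|c|\wedge B$, Lemma 6 gives
$$
W\le\kappa+\frac{45\mu}q\int_{I^+}(|w|+\kappa)\,dx\le\frac{45}q\int_{I^+}|w|\,dQ+136\kappa. \tag{7}
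$$

Next we bound the total variation $V$ of $w$ on $I$. Let $x_0$ maximise $c$ over $I$. To the left of $x_0$, both $c$ and $g$ increase, and hence so does $w$. To the right of $x_0$, the function $u-g$ decreases, and hence so does $w-g$, because truncation is increasing and $1$-Lipschitz. Therefore $V\le4W+2\kappa$.

We finish with Koksma's argument. On $I$, write $w=w(\min I)+w_1-w_2$, where $w_1,w_2$ are non-negative and increasing, with $\sup w_1+\sup w_2=V$. Each set $\{x\in I:w_j(x)>t\}$ is an interval, so integration over $t$ gives $|\int_Iw_j\,d(\mathbb Q_n-Q)|\le q\epsilon_I\sup w_j$. Thus
$$
\Bigl|\int_Iw\,d(\mathbb Q_n-Q)\Bigr|\le q\epsilon_I(W+V)\le q\epsilon_I(5W+2\kappa),
$$
and the result follows from (7). $\square$

**Lemma 8.** *If $I\subseteq S$ is a compact interval of mass $q\in[1/(7n),1/2]$, then $\|\epsilon_I\|_{L^4}\lesssim(nq)^{-1/2}$.*

**Proof.** The variables $H(Z_i)-H(\min I)$, reduced modulo $1$, are independent and uniform. Let $G_n$ be their empirical distribution function. The process
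$$
Y_t:=\frac{G_n(t)-t}{1-t}=1-\frac{1-G_n(t)}{1-t},\qquad0\le t\le q,
$$
is a right-continuous martingale, and $q\epsilon_I\le2\sup_{t\le q}|Y_t|$ almost surely. Doob's inequality states that $\|\sup_{t\le q}|Y_t|\|_{L^4}\le\frac43\|Y_q\|_{L^4}$. Since $nG_n(q)$ is binomial, its fourth central moment is at most $3(nq)^2+nq\le10(nq)^2$. Hence $\|Y_q\|_{L^4}\lesssim(q/n)^{1/2}$, as required. $\square$
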